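# A Short Proof of Detailed Balance for Mixed Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed Hamiltonian Monte Carlo (M-HMC) samples distributions with both discrete and continuous variables by placing discrete updates inside a Hamiltonian trajectory. Its correctness rests on Zhou's detailed balance theorem, whose proof enumerates random trajectories, reverses them, and computes their Jacobians and probabilities. In this paper, we prove the theorem without these steps. After a change of coordinates, every run has the form $FGF\cdots GF$ for two fixed kernels. Each kernel is symmetric by a one-step check, and a palindrome of symmetric kernels is symmetric. The proof is self-contained and covers general kinetic energies, arbitrary proposals, and any reversible, volume-preserving integrator.

## 1 Introduction

Detailed balance is the usual way to show that a Markov chain preserves its target. For Hamiltonian Monte Carlo (HMC) [6, 9] it takes a few lines, because integrating for a fixed time and negating the momentum is a volume-preserving involution. Zhou's mixed HMC (M-HMC) [13] extends HMC to targets that also have discrete variables. It gives each discrete variable a moving particle, and proposes a new value whenever that particle reaches a wall. However, the usual argument no longer applies. A random proposal changes the particle's speed by an amount that depends on the continuous variables, and so changes the number, order and lengths of the later integration steps.

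The existing approach treats whole trajectories. Zhou [13] decomposes the transition kernel over sequences of proposals, constructs the reverse of each sequence, proves volume preservation, and compares forward and backward probabilities. A shorter sketch along the same lines appears in [14], but it concerns a related sampler whose schedule of updates is drawn in advance.

In this paper, we show that it suffices to examine one integration step and one discrete update. The idea is to describe each particle by the *time interval* of its current passage between the walls, and to treat the duration $(0,T)$ of the run as one more interval. The current integration step is then the intersection of all the intervals, and time reversal is the reflection $t\mapsto T-t$. In Section 2, we review earlier work, state the algorithm, prove the theorem and illustrate the proof on a short run. We discuss its scope in Section 3.

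## 2 M-HMC as a sum of palindromes

Our aim is Theorem 1 of [13], for a target $\pi(x,q^{\mathcal C})\propto e^{-U(x,q^{\mathcal C})}$ with $x=(x_1,\dots,x_N)$ in a finite set $\Omega$ and $q^{\mathcal C}\in\mathbb R^{d}$. We follow the revised arXiv text, whose acceptance test includes the term $\Delta U^{\mathcal D}$ below.

### 2.1 Review of existing proofs and related ideas

Afshar and Domke [1] proved volume preservation for reflection and refraction by computing Jacobians. Nishimura, Dunson and Lu [11] extended this to other kinetic energies for piecewise constant potentials.

The proof in [13] builds on [1] and uses four lemmas: two Jacobian computations, a path reversal, and a comparison of path probabilities. Its Lemma 1 takes the energy jump to be constant, and its Lemma 3 treats the discrete and continuous parts of a step as non-interacting. In the algorithm, the jump depends on the continuous position and the integration time depends on the particles. Our proof accounts for both dependences.

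The sampler in [14] uses a fixed step size, a schedule independent of the state, and a fresh uniform variable for each inner test. Its proof sketch therefore does not cover the theorem considered here. General involutive frameworks [2, 12] reduce detailed balance to finding an involution and determining how it transforms the measure. Applied to whole M-HMC trajectories, they leave the work of the four lemmas to be done.

Several of our ingredients are known:

- Measure-preserving involutions give symmetric kernels [12], and palindromic composition is a standard way to retain reversibility (see, e.g., [3]).
- Energy–time coordinates are classical in mechanics, as is the splitting of a reversible map into two involutions (for the latter, see [8]).
- Our variable $w$, which absorbs integration error, is a form of Creutz's demon [5], Neal's retained acceptance variable [10], and the inertia of Chin and Nishimura [4].

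What we believe to be new is the description by intervals and the resulting factorization of M-HMC. The proof assumes no result from these papers. It uses only one-dimensional substitution and Tonelli's theorem [7].

### 2.2 The M-HMC framework

Write $z=(q^{\mathcal C},p^{\mathcal C})$ for the continuous position and momentum, $\bar z=(q^{\mathcal C},-p^{\mathcal C})$, and $H(x,z)=U(x,q^{\mathcal C})+K(p^{\mathcal C})$. Each site $i=1,\dots,N$ has a proposal kernel $Q_i$ on $\Omega$ and a particle with position $q_i\in[0,\tau]$, momentum $p_i\in\mathbb R$ and kinetic energy $k(p_i)$. We call $0$ and $\tau$ the *walls*. Gluing them together, as in [13], affects only a null set of states. A state is $s=(x,z,q,p)$, and the joint target density is

$$\varphi(s)=Z^{-1}e^{-H(x,z)-\sum_i k(p_i)}$$

with respect to $ds$, the product of counting and Lebesgue measure.

We make the standing conventions of [13] explicit. All maps are measurable, $U$ and $K$ are real-valued, and $K$ is even. The function $k$ is even and restricts to an increasing bijection of $[0,\infty)$, with a continuous positive derivative on $(0,\infty)$. This makes the updates below meaningful, and includes $k(p)=|p|^\beta$ for every $\beta>0$. The integrator $I_{x,h}$, which advances $z$ for time $h$ at fixed $x$, is reversible and volume-preserving:

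$$z\mapsto\overline{I_{x,h}(z)}\quad\text{is an involution that preserves Lebesgue measure.}\tag{1}$$

Given $s$ and a travel time $T>0$, the *M-HMC function* alternates steps 1 and 2 from time $0$ to time $T$, and then performs step 3.

1. **Drift.** Move each $q_i$ with velocity $k'(p_i)$ until a particle arrives at a wall or time $T$ is reached. If this takes time $h$, set $z\leftarrow I_{x,h}(z)$.

2. **Event.** If particle $j$ has arrived at a wall, draw $y\sim Q_j(\cdot|x)$ and put
$$\Delta_{xy}=\log\frac{e^{-U(x,q^{\mathcal C})}Q_j(y|x)}{e^{-U(y,q^{\mathcal C})}Q_j(x|y)}\in(-\infty,\infty].\tag{2}$$
If $k(p_j)>\Delta_{xy}$, *refract*: set $x\leftarrow y$, $q_j\leftarrow\tau-q_j$ and $p_j\leftarrow\operatorname{sign}(p_j)\,k^{-1}(k(p_j)-\Delta_{xy})$. Otherwise *reflect*: set $p_j\leftarrow-p_j$.

3. **Correction.** Let $\Delta U^{\mathcal D}$ be the sum of the changes in $U$ at refractions, and let $W=H_{\rm end}-H_{\rm start}-\Delta U^{\mathcal D}$. Draw $u$ uniformly from $(0,1)$. If $u<e^{-W}$, *accept* and return the current state with all momenta negated. Otherwise *reject* and return $s$.

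Ties between arrival times, or with $T$, may be broken by any rule. Let $R_T(s,B)$ be the probability that the function returns a state in $B$.

### 2.3 M-HMC satisfies detailed balance

**Theorem 1 (Detailed Balance; Zhou [13]).** *For every $T>0$ and all measurable sets of states $A,B$,*

$$\int_A\varphi(s)R_T(s,B)\,ds=\int_B\varphi(s)R_T(s,A)\,ds.$$

*Proof.*

**Intervals as coordinates.** At time $t$, describe a particle with $p_i\ne0$ by its signed energy and the starting time of its current passage:

$$r_i=\operatorname{sign}(p_i)\,k(p_i),\qquad c_i=t-\frac{q_i-\tau\mathbf 1\{p_i<0\}}{k'(p_i)}.\tag{3}$$

Neither changes during a drift. The passage lasts $\ell(r_i)=\tau/|k'(p_i)|$, an even function of $r_i$, and occupies the interval $J_i=(c_i,\,c_i+\ell(r_i))$. We also set $J_0=(0,T)$ and $c_0=0$.

At fixed $t$, substituting $c_i$ for $q_i$ divides length by $|k'(p_i)|$. Substituting $r_i$ for $p_i$ then multiplies length by the same factor. Hence $dc_i\,dr_i=dq_i\,dp_i$.

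Add one real variable $w$. Let $X$ be the space of all $\xi=(x,z,c,r,w)$ with $c\in\mathbb R^N$ and $r\in(\mathbb R\setminus\{0\})^N$, and give it the $\sigma$-finite measure

$$\mu(d\xi)=Z^{-1}e^{-H(x,z)-\sum_i|r_i|-w}\,d\xi .$$

For $j=0,\dots,N$, define

$$S_j=\{\xi:\ c_j\in J_i\text{ for all }i\in\{0,\dots,N\}\setminus\{j\}\}.$$

These sets are disjoint, since on $S_j$ the left endpoint $c_j$ is strictly the largest.

Discard the null set of states with some $p_i=0$ or $q_i\in\{0,\tau\}$. At $t=0$, formula (3) then identifies the pairs $(s,w)$ with $S_0$, and carries $\varphi(s)\,ds\,e^{-w}dw$ to the restriction of $\mu$ to $S_0$. Write $A^+\subset S_0$ for the image of $A\times(0,\infty)$.

**Two symmetric kernels.** To *mirror* site $i$ is to apply

$$(c_i,r_i)\mapsto(T-c_i-\ell(r_i),\,-r_i).$$

This involution preserves Lebesgue measure and replaces $J_i$ by $T-J_i$. Define two moves.

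- **$F$** acts where $\bigcap_{i=0}^NJ_i$ has length $h>0$. It replaces $z$ by $\overline{I_{x,h}(z)}$, adjusts $w$ to keep $H+w$ unchanged, and mirrors every site.

- **$G$** acts on each $S_j$ with $j\ge1$. It replaces $z$ by $\bar z$, mirrors every site except $j$, and replaces $c_j$ by $T-c_j$. It then draws $y\sim Q_j(\cdot|x)$. If $|r_j|>\Delta_{xy}$, it sets
$$(x,r_j)\leftarrow\big(y,\,-\operatorname{sign}(r_j)(|r_j|-\Delta_{xy})\big).$$
Otherwise it keeps $(x,r_j)$.

Regard both moves as kernels on $X$ that vanish outside their domains. Write $\langle f,g\rangle=\int fg\,d\mu$, and call a kernel $P$ *symmetric* if $\langle f,Pg\rangle=\langle Pf,g\rangle$ for all measurable $f,g:X\to[0,1]$. Lemmas 1 and 2 below show that $F$ and $G$ are symmetric. Moving the factors across the bracket one at a time, we find that

$$P_n=F(GF)^n\quad\text{is symmetric for every }n\ge0.\tag{4}$$

**A run with $n$ events is $P_n$.** Start the algorithm from $s\sim\varphi$. Draw $u$ at the outset and put $w=-\log u$, so that the initial point has law $\mu$ restricted to $S_0\cap\{w>0\}$. At each drift, subtract the change in $H$ from $w$. The changes in $H$ at events add up to $\Delta U^{\mathcal D}$, so those at drifts add up to $W$. The final value of $w$ is therefore $-\log u-W$, and *the run is accepted exactly when this value is positive*.

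Suppose a drift starts from $\xi\in S_m$ at time $c_m$, as the first one does with $m=0$. It ends at the smallest right endpoint $b$ of $J_0,\dots,J_N$, so it occupies $(c_m,b)=\bigcap_iJ_i$. Thus $F$ performs this drift, negates $p^{\mathcal C}$ and mirrors the sites. If $b$ is the right endpoint of only one interval $J_j$, then $b$ lies in all the others, and so $F(\xi)\in S_j$. There are three cases.

- *An event ($j\ge1$).* The move $G$ restores $p^{\mathcal C}$ and the other sites, and sets $c_j=b$. Since $F$ has already negated $r_j$, the two branches of $G$ give exactly refraction and reflection. The next drift starts from a point of $S_j$ at time $c_j$, and the argument repeats.

- *The end ($j=0$).* Here $b=T$. By (3), mirroring turns the coordinates of $(q_i,p_i)$ at time $T$ into those of $(q_i,-p_i)$ at time $0$. So $F(\xi)\in S_0$ represents the final state with all momenta negated. No further move occurs, since $G$ vanishes on $S_0$.

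- *A tie.* If two intervals end at $b$, then $F(\xi)$ lies in no $S_j$. It does lie in the $\mu$-null set $D$ on which two of $c_0,\dots,c_N$ coincide. By (4), the probability that the first tie occurs after $n$ events is at most $\langle1,P_n\mathbf 1_D\rangle=\langle P_n1,\mathbf 1_D\rangle=0$.

Splitting the accepted runs by their number of events, and recalling that a rejected run returns $s$, we obtain

$$\int_A\varphi(s)R_T(s,B)\,ds=\sum_{n\ge0}\langle\mathbf 1_{A^+},P_n\mathbf 1_{B^+}\rangle+\mathbb P(s\in A\cap B,\ \text{the run is rejected}).\tag{5}$$

By (4), the right side is symmetric in $A$ and $B$. $\square$

### 2.4 The two lemmas

It remains to check the two moves.

**Lemma 1 (Drift).** *The kernel $F$ is symmetric.*

*Proof.* The map $F$ replaces each $J_i$ by $T-J_i$, and $J_0=T-J_0$. It therefore preserves its domain and the value of $h$. It also fixes $x$. A second application thus restores $(c,r)$, restores $z$ by (1), and restores $w$ because $H+w$ is conserved. So $F$ is an involution.

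We can carry out $F$ in three stages: translate $w$ by a function of the other variables, apply to $z$ a volume-preserving map determined by $(x,c,r)$, and mirror the sites. Each stage preserves $d\xi$ by Tonelli's theorem. Since $F$ also conserves $H+w$ and every $|r_i|$, it preserves $\mu$. Substituting $F(\xi)$ for $\xi$ on its domain gives $\int f\,(g\circ F)\,d\mu=\int(f\circ F)\,g\,d\mu$. $\square$

**Lemma 2 (Event).** *The kernel $G$ is symmetric.*

*Proof.* Fix $j\ge1$. Give the pairs $(\xi,y)$ with $\xi\in S_j$ and $Q_j(y|x)>0$ the measure $\mu(d\xi)Q_j(y|x)$. Let $\xi'$ be the outcome of $G$ when it draws $y$. Put $y'=x$ if $|r_j|>\Delta_{xy}$, and $y'=y$ otherwise. We claim that $(\xi,y)\mapsto(\xi',y')$ is a measure-preserving involution. It fixes $q^{\mathcal C}$, and for fixed $q^{\mathcal C}$ it acts separately on $(x,y,r_j)$ and on the remaining variables.

On the remaining variables, it is an involution that preserves Lebesgue measure and $K(p^{\mathcal C})+w+\sum_{i\ne j}|r_i|$. It also preserves the condition defining $S_j$. Indeed, this condition involves only $c_j$ and the intervals $J_i$ with $i\ne j$, and all of these are reflected by $t\mapsto T-t$.

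On $(x,y,r_j)$, it is the identity where $|r_j|\le\Delta_{xy}$. Elsewhere it swaps $x$ and $y$, changes the sign of $r_j$, and translates $|r_j|$ by $-\Delta_{xy}$. In that case $Q_j(x|y)>0$ and $\Delta_{yx}=-\Delta_{xy}$. The translation maps the half-line $(\max\{0,\Delta_{xy}\},\infty)$ onto $(\max\{0,\Delta_{yx}\},\infty)$, so a second application undoes the first. Length is preserved, and by (2) so is the weight $e^{-U(x,q^{\mathcal C})-|r_j|}Q_j(y|x)$.

This proves the claim. Hence $\sum_y\int_{S_j}f(\xi)g(\xi')\,Q_j(y|x)\,\mu(d\xi)$ is symmetric in $f$ and $g$. Its sum over $j\ge1$ is $\langle f,Gg\rangle$. $\square$

### 2.5 An illustrative run with Gaussian momentum

Take one site, $k(p)=p^2/2$ and $\tau=T=1$. Start at $(q_1,p_1)=(0.4,2)$, and suppose the proposal at the first event has $\Delta_{xy}=1.5$.

| Stage | $J_1$ | $r_1$ | Set |
|---|---|---|---|
| Start | $(-0.2,\,0.3)$ | $2$ | $S_0$ |
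| After $F$, with $h=0.3$ | $(0.7,\,1.2)$ | $-2$ | $S_1$ |
| After $G$ | $(0.3,\,1.3)$ | $0.5$ | $S_1$ |
| After $F$, with $h=0.7$ | $(-0.3,\,0.7)$ | $-0.5$ | $S_0$ |

The last row represents $(q_1,p_1)=(0.7,-1)$, which the algorithm returns on acceptance. Refraction has halved the speed and doubled the length of $J_1$. This causes no difficulty, because membership in $S_1$ does not involve that length. Read from the bottom up, the table is another run of $F,G,F$, this time with energy jump $-1.5$.

## 3 Discussions and Conclusions

Identity (5) reduces detailed balance for M-HMC to two one-step checks. The Jacobians of reflection and refraction are replaced by the single substitution (3). Path reversal and the comparison of path probabilities are replaced by (4). The final correction becomes the condition $w>0$, imposed equally at both ends of the run.

The proof also needs less than the setting of [13] provides:

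1. It never differentiates $U$ or the integrator. The proposals need not be single-site or irreducible, and $\Omega$ may be countable.
2. It does not assume that a run has finitely many events. Runs with infinitely many may be counted either as rejections or as returning nothing, and (5) holds in both cases.
3. The smoothness of $k$ can be relaxed to local absolute continuity, with $k'>0$ almost everywhere on $(0,\infty)$. The substitution (3) remains valid, and the values of $r_i$ with zero or undefined speed form a null set. Put $\ell=1$ there and add the corresponding points to $D$.

A full M-HMC iteration first redraws $(p^{\mathcal C},q,p)$ from their distribution under $\varphi$. Taking $A$ and $B$ in Theorem 1 to depend only on $(x,q^{\mathcal C})$ shows that the resulting chain is reversible with respect to $\pi$. As in [13], convergence to $\pi$ additionally requires irreducibility and aperiodicity, which are separate from the theorem.
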